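# THE PRICE OF ALIGNMENT: WORST-CASE LIMITS OF LEARNED AUXILIARY CORRUPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

EMAC-Diffusion passes clean and corrupted images through an auxiliary channel that should make their distributions agree. We study how much of an image this channel can keep when it is chosen from $n$ clean samples and exact knowledge of the corrupted distribution. Images have $d$ pixels of unit average variance, and the unknown corruption moves each image by at most $\Delta=o(\sqrt d)$.

As $n,d\to\infty$, every way of choosing the channel has a hard instance. On it, misalignment $\delta$ allows only a $\delta+o(1)$ fraction of corrupted images to be decoded with correlation above $(1+o(1))\sqrt{2\log n}/\Delta$. We attain this threshold, including its constant, with an inefficient algorithm and any fixed $\delta>0$. The construction requires a bounded log-Sobolev constant for the corrupted distribution and $\log(d/\Delta^2)\ll\log n\ll\Delta$. For standard Gaussian corrupted data, it extends to $\log n\ll\Delta^2/\log(d/\Delta^2)$. By comparison, Gaussian noise keeps correlation $O(1/\Delta)$ in the worst case, while a designer who knows the corruption can keep $1-o(1)$.

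## 1 INTRODUCTION

Generative models are often trained on a few clean examples and many degraded ones. When the degradation is unknown, one approach is to corrupt both sources further until they look alike. Ambient Omni (Daras et al., 2025) does this with Gaussian noise. The EMAC paper (Anonymous, 2027) shows that a gap between the two means forces this noise to be large. It proposes a designed auxiliary channel instead, and selects that channel empirically. Its lower bound does not apply to such channels. This raises the question: **how much better than Gaussian noise can an auxiliary channel be, if it has to be found from data?**

Three lines of work are closest to this question.

(a) Self-Cleaning Diffusion (Rodriguez-Munoz et al., 2026) transports corrupted samples toward clean ones before adding noise. It gives conditions under which transport reduces Wasserstein distance, and tunes the remaining noise experimentally.

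(b) Fair representation learning imposes a similar alignment constraint. Chowdhury et al. (2025) study the population limits of retained mutual information. Gitiaux & Rangwala (2020) relate finite-sample certification of a representation to its $\chi^2$-information.

(c) Gaussian noise is nearly optimal within important classes of private mechanisms (Nikolov & Tang, 2023; Wei et al., 2026). Privacy constrains every pair of neighboring inputs. Alignment constrains only one pair of distributions, so samples can help.

We are not aware of an earlier sharp bound for learned aligning channels. We contribute the following.

**Method.** We construct a channel from a random projection, Gaussian noise, and a learned corruption applied a random number of times.

**Theory.**

- For corruptions of size $\Delta=o(\sqrt d)$, no learned channel improves asymptotically on worst-case correlation $\sqrt{2\log n}/\Delta$ (Theorem 1). The same obstruction limits transport followed by noise (Corollary 1).
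- Our channel attains this value for log-Sobolev data, in the ranges of $n$ given in the abstract (Theorem 2).

**Example.** Suppose an unknown rule overwrites one patch of $s\gg\log(nd)$ pixels with noise. In the worst case, every nearly aligned learned channel then loses almost all the variance of the entire image (Theorem 3).

## 2 PRELIMINARIES

### 2.1 Gaussian smoothing

Write $\gamma_v=\mathcal N(0,vI)$, with density $\phi_v$, and $\gamma=\gamma_1$. The dimension is clear from context. We use the Gaussian tail bound $\bar\Phi(t)\le\frac12e^{-t^2/2}$ for $t\ge0$.

A distribution $\nu$ satisfies the log-Sobolev inequality $\mathrm{LSI}(\lambda)$ if, for all $\pi$ with smooth relative density,
$$D_{\rm KL}(\pi\|\nu)\le\frac\lambda2\int\Big\|\nabla\log\frac{d\pi}{d\nu}\Big\|^2d\pi .$$
For example, $\gamma_v$ satisfies $\mathrm{LSI}(v)$. We use three standard consequences. Every 1-Lipschitz function has variance at most $\lambda$. The image of $\nu$ under a linear map $A$ satisfies $\mathrm{LSI}(\lambda\|A\|_{\rm op}^2)$. Finally, for every $\pi$,
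$$D_{\rm KL}(\pi*\gamma_v\,\|\,\nu*\gamma_v)\le\frac{\lambda}{\lambda+v}\,D_{\rm KL}(\pi\|\nu).\tag{1}$$
This is the forward-step contraction in Chen et al. (2022).

### 2.2 Problem setup

Let $P_X$ and $P_Y$ be the clean and corrupted distributions on $\mathbb R^d$. The class $\mathcal P(\Delta,\Lambda)$ consists of the pairs such that:

1. Some coupling satisfies $\|X-Y\|\le\Delta$ almost surely. The corruption is otherwise arbitrary.
2. $\mathbb EY=0$, $\mathbb E\|Y\|^2=d$, and $P_Y$ satisfies $\mathrm{LSI}(\Lambda)$.

A *design rule* receives $P_Y$, the class parameters, a random seed, and $n$ independent clean samples. It measurably returns a channel $\widehat{\mathbf Q}$ into a standard Borel space and a decoder $g$ from that space to $\mathbb R^d$. Knowledge of $P_Y$ models unlimited corrupted data.

For a fresh $Y\sim P_Y$ and $Z\sim\widehat{\mathbf Q}(\cdot\mid Y)$, define *misalignment* and *fidelity* by
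$$\mathrm{Mis}=\mathbb E\,d_{\rm TV}(\widehat{\mathbf Q}_\#P_X,\widehat{\mathbf Q}_\#P_Y),\qquad \mathrm{Fid}(c)=\mathbb P\big(\cos(Y,g(Z))\ge c\big).$$
Both include the randomness of the samples and seed. The correlation is $\cos(x,y)=\langle x,y\rangle/(\|x\|\|y\|)$, taken to be zero if either vector vanishes.

The rule knows the joint law of $(Y,Z)$, so telling the decoder $P_X$ cannot improve the best fidelity. Decoder randomness can be appended to $Z$. Our limits therefore also cover EMAC's posterior sampler at its ideal fixed point.

A channel that passes the whole image with probability $\delta$, and otherwise erases it, has $\mathrm{Mis}\le\delta$ and $\mathrm{Fid}(1)\ge\delta$. The question is what can be kept of the other images.

### 2.3 The mutual-information criterion

Equation 6 of the EMAC paper maximizes $I(X;\widehat{\mathbf Q}(X))$ under exact alignment. With any positive tolerance, this criterion degenerates for distributions with densities. Consider the channel $x\mapsto x/h\bmod 1$. Its mutual information is infinite, because its output is a non-atomic function of its input. It sends any density that is constant on grid cells of width $h$ to the uniform distribution. Every density is the $L^1$ limit of its cell averages, so the misalignment tends to zero with $h$. This is why we measure reconstruction.

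## 3 MOTIVATION: LIMITATIONS OF LEARNED ALIGNMENT

Two benchmarks frame the problem. In both, $d\to\infty$, $\Delta=o(\sqrt d)$, and the tolerance $\delta\in(0,1)$ is fixed.

**Gaussian noise keeps little.** Let $P_Y=\gamma$, and let $P_X$ be its translate by a vector of length $\Delta$. After adding noise $\gamma_{\sigma^2}$, their distance is $2\Phi(\Delta/(2\sqrt{1+\sigma^2}))-1$. Alignment forces $(1+\sigma^2)^{-1/2}=O_\delta(1/\Delta)$. The residual $Y-Z/(1+\sigma^2)$ is Gaussian and independent of $Z$, so every decoder has correlation $O_\delta(1/\Delta)$ with high probability.

**A known corruption costs almost nothing.** We use the averaging argument of Krylov & Bogolyubov (1937). It parallels the randomized blur strength in EMAC's experiments.

**Lemma 1** (Random repetition). *Suppose $\mathbf C_\#P=P'$. The channel $\frac1m\sum_{j=0}^{m-1}\mathbf C^j$ brings $P$ and $P'$ within total variation $1/m$. If $P$ and $P'$ can be coupled within distance $a$, then $\mathbf C$ can be chosen so that this channel moves every point by at most $ma$.*

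*Proof.* The difference of the output laws telescopes to $(P-\mathbf C^m_\#P)/m$. For the second claim, take the conditional kernel of the coupling. Replace it by the identity on the null set where it violates the distance bound. □

With $m=\lceil1/\delta\rceil$, a designer who knows the pair keeps correlation $1-o(1)$.

**Clean samples close little of this gap.** Define
$$c_*=\frac{\sqrt{2\log n}}{\Delta}.$$

**Theorem 1** (Limit for every learned channel). *Let $n\ge1$, $0<\Delta\le\sqrt d$ and $0<\varepsilon<1$. Set*
$$c_+=\frac{\sqrt{2\log(n/\varepsilon^2)}+\sqrt{2\log(1/\varepsilon)}}{\Delta}\sqrt{\frac{1+\varepsilon}{(1-\varepsilon)(1-\Delta^2/(4d))}}.$$
*For every design rule, some pair $(P_X,\gamma)\in\mathcal P(\Delta,1)$ satisfies*
$$\mathrm{Fid}(c_+)\le\mathrm{Mis}+3\varepsilon+\frac{2}{d\varepsilon^2}.$$
*This remains true if $\widehat{\mathbf Q}_\#P_Y$ in the definition of $\mathrm{Mis}$ is replaced by any distribution $R$ returned by the rule.*

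The proof is in Appendix A.1. If $n,d\to\infty$ and $\Delta=o(\sqrt d)$, letting $\varepsilon\to0$ slowly gives
$$\mathrm{Fid}((1+\zeta)c_*)\le\mathrm{Mis}+o(1)\qquad\text{for every fixed }\zeta>0.\tag{2}$$

The last sentence of the theorem covers methods that treat the two sources differently. For Self-Cleaning Diffusion, take $\widehat P$ below to be the law of the transported samples.

**Corollary 1** (Noise needed after transport). *Let $n,d\to\infty$, $\Delta=o(\sqrt d)$ and $\log n=o(\Delta^2)$. Fix $\zeta\in(0,1)$ and let $\sigma\le(1-\zeta)\Delta/\sqrt{2\log n}$. For every estimator $\widehat P$ built from $P_Y$ and $n$ clean samples, some pairs in $\mathcal P(\Delta,1)$ satisfy*
$$\mathbb E\,d_{\rm TV}(P_X*\gamma_{\sigma^2},\widehat P*\gamma_{\sigma^2})\to1.$$

## 4 METHOD

We now match Equation 2. Write $\ell=\log(d/\Delta^2)$.

**Theorem 2** (The threshold is attained). *Fix $\Lambda\ge1$ and $\delta,\zeta\in(0,1)$. Let $d\to\infty$ with $\ell\to\infty$ and $\ell=o(\log n)$. Assume either*

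*(a) $\log n=o(\Delta)$, or*

*(b) $P_Y=\gamma$, $\Lambda=1$ and $\log n=o(\Delta^2/\ell)$.*

*For a sufficiently large constant $m$, Algorithm 1 has $\mathrm{Mis}\le\delta$ for all large $d$, and $\mathrm{Fid}((1-\zeta)c_*)\to1$. These bounds are uniform over the admissible pairs in $\mathcal P(\Delta,\Lambda)$. The same decoder achieves this fidelity on clean inputs.*

For example, case (a) includes $\Delta^2=d/\log d$ with $n=d^p$ for any fixed $p>0$. In the regimes of Theorem 2, the worst-case comparison is:

| Channel | Correlation kept on a typical image |
|---|---|
| Gaussian noise | $O_\delta(1/\Delta)$ |
| Best channel learned from $n$ clean samples | $(1+o(1))\sqrt{2\log n}/\Delta$ |
| Best channel for a known pair | $1-o(1)$ |

The difficulty is that $X-Y$ can depend arbitrarily on the image. The main step, Lemma 3, shows that Gaussian noise suppresses this dependence faster than it suppresses the displacement itself. In case (a), the noised corruption is almost an independent additive shift. A shift of at most $a$ noise standard deviations can be represented by about $e^{a^2/2}$ atoms, which suggests $a\approx\sqrt{2\log n}$. A random projection makes each atom cheap to learn. In case (b), some dependence survives, and we describe it with low-degree polynomials.

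**Algorithm 1** Learned auxiliary channel

**Require:** $P_Y$, clean samples $X^{(1)},\dots,X^{(n)}$, $\Delta$, $\Lambda$, and an integer $m\ge2$.

1. Set $\varepsilon=1/m$, $a=(1-\varepsilon)\sqrt{2\log n}$ and $c_0=a/((1+\varepsilon)\Delta)$.
2. Set $\eta=\varepsilon^2/a^2$ in case (a), and $\eta=\max\{c_0^2,\ell^{-2}\}$ in case (b). Set $D=\lceil\Lambda c_0^2d/\eta\rceil$.
3. Draw a uniformly random $D\times d$ matrix $\Pi$ with orthonormal rows. Set $A=c_0\sqrt{d/D}\,\Pi$.
4. Form $AX^{(i)}+G^{(i)}$ with independent $G^{(i)}\sim\gamma_{1+\varepsilon}$. From these points, compute the minimum-distance estimate $\hat q$ in the finite family $\mathcal C_0$ of Lemma 5.
5. Choose a channel $\mathbf C$ that sends $(A_\#P_Y)*\gamma_{1+\varepsilon}$ to $\hat q$ and moves points by at most $a$.
6. **Return** the channel that maps $x$ to $Ax+G$, with $G\sim\gamma_{1+\varepsilon}$, and then applies $\mathbf C$ a number of times uniform on $\{0,\dots,m-1\}$. Return the decoder $g(z)=A^\top z$.

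Appendices A.2–A.4 contain the analysis.

## 5 EXAMPLE: AN UNKNOWN MASKING RULE

In EMAC's CelebA experiment, the learner knows that pixels are masked but does not know how they are selected. We examine a model of this situation. Divide the image into $k$ patches of $s\ge2$ pixels, so $d=ks$. A *one-patch corruption* selects at most one patch, by a rule that may depend on the image, and overwrites it with standard Gaussian noise.

**Theorem 3** (One patch can cost the whole image). *For every design rule using $n\ge1$ clean samples, there are a clean distribution and a one-patch corruption with $P_Y=\gamma$ such that*
$$1-\frac{\mathbb E\|Y-g(Z)\|^2}{d}\le\mathrm{Mis}+\frac{8\log(nd)}{s}+\frac5{\sqrt s}.$$
*For the same pair, an exactly aligned channel exists that leaves corrupted images unchanged and alters one patch of each clean image.*

The left side is the fraction of variance retained. Zeroing each patch independently with probability $1-\delta$ retains a fraction $\delta$. Its misalignment is at most $\delta$, because $X$ and $Y$ differ in at most one patch. Thus, when $\log(nd)=o(s)$, blind random masking is asymptotically optimal in the worst case. Doing better requires more structure, such as the roughly fixed position of faces in CelebA.

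## APPENDIX A: THEORY

### A.1 Lower bounds from a hidden dictionary

Each clean image will contain one atom of a random dictionary, which the corruption removes. Most atoms never occur in the training set. A faithful channel transmits them anyway, and a test that knows the dictionary detects them. The argument combines the usual unseen-sample reasoning of no-free-lunch theorems with correlation decoding of a random code (Shannon, 1959).

Divide the coordinates into $k$ patches of size $s$. Fix $\kappa\in(0,1]$, $\varepsilon\in(0,1)$ and $\Delta\in(0,\infty]$. Set
$$N=k\lceil n/(k\varepsilon)\rceil,\qquad t=\sqrt{2\log(nk/\varepsilon^2)},\qquad r=\sqrt{2\log(1/\varepsilon)}.$$
Then $n/\varepsilon\le N\le2nk/\varepsilon$. Assign a patch $S(j)$ to each $j\le N$, using all patches equally often. Draw independent atoms $u_j\sim\mathcal N(0,I_s)$.

Given $u=(u_j)$, independently draw $Y\sim\gamma$ and a uniform index $J$. Let $X^\circ$ agree with $Y$ outside $S(J)$, and set
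$$X^\circ_{S(J)}=\sqrt{1-\kappa^2}\,Y_{S(J)}+\kappa u_J.$$
Set $X=X^\circ$ if $\|X^\circ-Y\|\le\Delta$, and $X=Y$ otherwise. Let $P_X^u$ be the law of $X$ given $u$. Let $\beta=\mathbb P(\|X^\circ-Y\|>\Delta)$. All probabilities in this subsection include the draw of $u$.

For a patch $S$, let $e_S(z)$ be the unit vector in the direction of $g(z)_S$. Use a fixed unit vector if $g(z)_S=0$.

**Lemma 2** (Unseen atoms are transmitted). *Run a rule on $(P_X^u,\gamma)$, and let it also return a distribution $R$ on its output space. For a uniform patch $S$, a fresh $Y\sim\gamma$ and $Z\sim\widehat{\mathbf Q}(\cdot\mid Y)$,*
$$\mathbb P\big(\kappa\langle Y_S,e_S(Z)\rangle\ge t+r\big)\le\mathbb E\,d_{\rm TV}(\widehat{\mathbf Q}_\#P_X^u,R)+3\varepsilon+\beta.$$

*Proof.* Call the left side $p$. Let $\mathcal F$ be generated by the seed and the triples $(J_i,Y_i,u_{J_i})$ that produce the training samples. The rule's outputs are $\mathcal F$-measurable. Let $\mathcal U$ be the set of indices other than $J_1,\dots,J_n$. Given $\mathcal F$, the atoms indexed by $\mathcal U$ are still independent standard Gaussians. Define
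$$\mathcal T=\{z:\langle u_j,e_{S(j)}(z)\rangle\ge t\text{ for some }j\in\mathcal U\}.$$
Given $\mathcal F$, each fixed $z$ lies in $\mathcal T$ with probability at most $N\bar\Phi(t)\le\varepsilon$. Hence $\mathbb E R(\mathcal T)\le\varepsilon$.

Now draw a fresh $X^\circ$ from a pair $(J,Y')$, and let $Z^\circ\sim\widehat{\mathbf Q}(\cdot\mid X^\circ)$. Condition on $\mathcal F$ and on $J=j\in\mathcal U$. Then $X^\circ\sim\gamma$, so $(X^\circ,Z^\circ)$ has the law of $(Y,Z)$ given $\mathcal F$. The vector $W=\sqrt{1-\kappa^2}\,u_j-\kappa Y'_{S(j)}$ is standard Gaussian and independent of $(X^\circ,Z^\circ)$. With $e=e_{S(j)}(Z^\circ)$,
$$\langle u_j,e\rangle=\kappa\langle X^\circ_{S(j)},e\rangle+\sqrt{1-\kappa^2}\,\langle W,e\rangle.$$
The last term is below $-r$ with probability at most $\varepsilon$.

Average over $j$. All patches are used equally often, and at most an $\varepsilon$ fraction of indices lies outside $\mathcal U$. This gives $\mathbb P(Z^\circ\in\mathcal T)\ge p-2\varepsilon$. Replacing $X^\circ$ by $X$ costs at most $\beta$. Therefore
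$$\mathbb E\big[\widehat{\mathbf Q}_\#P_X^u(\mathcal T)-R(\mathcal T)\big]\ge p-3\varepsilon-\beta.\qquad\square$$

*Proof of Theorem 1.* Take $k=1$ and $\omega^2=\Delta^2/((1+\varepsilon)d)$. Define $\kappa$ by $\sqrt{1-\kappa^2}=1-\omega^2/2$. Then
$$X^\circ-Y\sim\gamma_{\omega^2},\qquad \kappa^2=\omega^2\Big(1-\frac{\omega^2}4\Big)\ge\frac{\Delta^2}{(1+\varepsilon)d}\Big(1-\frac{\Delta^2}{4d}\Big).$$
If $\cos(Y,g(Z))\ge c_+$ and $\|Y\|^2\ge(1-\varepsilon)d$, then $\kappa\langle Y,e(Z)\rangle\ge t+r$. By Chebyshev's inequality,
$$\beta+\mathbb P\big(\|Y\|^2<(1-\varepsilon)d\big)=\mathbb P(|\chi^2_d-d|>\varepsilon d)\le\frac2{d\varepsilon^2}.$$
Lemma 2 now gives the claimed inequality on average over $u$, with $R=\widehat{\mathbf Q}_\#\gamma$ or any other returned $R$. It therefore holds for some $u$. Every $(P_X^u,\gamma)$ belongs to $\mathcal P(\Delta,1)$ by construction. □

*Proof of Corollary 1.* The distance is nonincreasing in $\sigma$, so take $\sigma=(1-\zeta)/c_*$. Then $\sigma\to\infty$ and $\sigma=o(\sqrt d)$. Let $\widehat{\mathbf Q}$ add noise $\gamma_{\sigma^2}$, and let $g$ be the identity. The correlation is $(1+o_{\mathbb P}(1))/\sigma$, so $\mathrm{Fid}((1+\zeta)c_*)\to1$. Apply Equation 2 with $R=\widehat P*\gamma_{\sigma^2}$. □

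*Proof of Theorem 3.* Take $\kappa=1$, $\Delta=\infty$ and $\varepsilon=s^{-1/2}$. Then $\beta=0$ and $(t+r)^2\le8\log(nd)$.

Almost surely, exactly one patch of a clean image equals an atom assigned to it. Let the corruption overwrite that patch, and leave images without an atom unchanged. It sends both $P_X^u$ and $\gamma$ to $\gamma$. It is thus the exactly aligned channel in the statement.

For a uniform patch $S$, put $T=\langle Y_S,e_S(Z)\rangle$. Completing the square and using $T^2\le\|Y_S\|^2$ gives
$$\|Y_S\|^2-\|Y_S-g(Z)_S\|^2\le T_+^2\le(t+r)^2+s\mathbf 1\{T\ge t+r\}+\big|\|Y_S\|^2-s\big|.$$
The last term has expectation at most $\sqrt{2s}$. Take expectations, divide by $s$, and apply Lemma 2. Since $3+\sqrt2<5$, the bound holds on average over $u$, and hence for some $u$. □

### A.2 Decoupling the corruption from the image

Eldan et al. (2019) approximate measures with small log-Sobolev deficit by Gaussian mixtures in Wasserstein distance. We need a decomposition in a similar spirit, with relative-entropy control, for an arbitrary bounded displacement.

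**Lemma 3** (Decoupling). *Let $W\sim\nu$, where $\nu$ satisfies $\mathrm{LSI}(\lambda)$. Let $B\sim\mu$ satisfy $\|B\|\le a$, with arbitrary dependence on $W$. Let $G\sim\gamma$ be independent of both. There are probability measures $\pi_b$ such that*
$$\mathrm{law}(W+B+G)=\int\pi_b(\cdot-b)\,\mu(db),\qquad\int D_{\rm KL}(\pi_b\|\nu*\gamma)\,\mu(db)\le2\lambda a^2.$$

*Proof.* Split $G=G_1+G_2$ into independent $\gamma_{1/2}$ vectors. Put $\Xi=B+G_1$ and $U=W+G_2$. By data processing,
$$I(\Xi;W)\le I(\Xi;B)\le\mathbb E\,D_{\rm KL}\big(\mathcal N(B,I/2)\,\|\,\gamma_{1/2}\big)\le a^2.$$
Applying Equation 1 to the conditional laws of $W$ gives
$$I(\Xi;U)=\mathbb E\,D_{\rm KL}\big(P_{W\mid\Xi}*\gamma_{1/2}\,\|\,\nu*\gamma_{1/2}\big)\le\frac{\lambda}{\lambda+1/2}\,a^2\le2\lambda a^2.$$

Given $b$, draw $G'\sim\gamma_{1/2}$ and then $U'\sim P_{U\mid\Xi=b+G'}$. Let $\pi_b$ be the law of $G'+U'$. When $b\sim\mu$, the pair $(b+G',U')$ has the law of $(\Xi,U)$. This proves the mixture identity.

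Compare $(G',U')$ with a pair drawn from $\gamma_{1/2}\otimes P_U$, whose sum has law $\nu*\gamma$. Data processing gives
$$D_{\rm KL}(\pi_b\|\nu*\gamma)\le\mathbb E_{G'}D_{\rm KL}(P_{U\mid\Xi=b+G'}\|P_U).$$
The $\mu$-average of the right side is $I(\Xi;U)$. □

The next lemma is a form of Maurey's sampling argument and of soft covering (Han & Verdú, 1993).

**Lemma 4** (Sparsification). *Let $\mu$ be supported in the centered ball of radius $a$, and let $v\ge1$, $H\ge0$, $0<\varepsilon<1$. Suppose $0\le h_b\le e^H\phi_v(\cdot-b)$ and $\int h_b\le1$. Set*
$$r=\sqrt{2H+2\log(1/\varepsilon)},\qquad K=e^{H+a^2/2+ar},\qquad N=\lceil K/\varepsilon^2\rceil.$$
*Then some $b_1,\dots,b_N$ in the ball satisfy $\big\|\frac1N\sum_jh_{b_j}-\int h_b\,d\mu\big\|_1\le2\varepsilon$.*

*Proof.* Restrict $h_b$ to the set $\{z:\langle b,z-b\rangle\le\sqrt v\,ar\}$, and call the result $h'_b$. The discarded mass is at most $e^H\bar\Phi(r)\le\varepsilon/2$. On the retained set,
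$$\frac{\phi_v(z-b)}{\phi_v(z)}=\exp\frac{\langle b,z-b\rangle+\|b\|^2/2}{v}\le e^{ar+a^2/2},$$
so $h_b'\le K\phi_v$. Put $\bar h=\int h'_b\,d\mu$, and draw the $b_j$ independently from $\mu$. A pointwise variance bound and Cauchy–Schwarz give
$$\mathbb E\Big\|\frac1N\sum_jh'_{b_j}-\bar h\Big\|_1\le\int\sqrt{K\phi_v\bar h/N}\le\sqrt{K/N}\le\varepsilon.$$
Restoring the discarded mass in both terms costs at most $\varepsilon$. □

### A.3 Covering the noised distributions

We now work under the assumptions of Theorem 2, with the parameters of Algorithm 1. Asymptotic notation treats $\varepsilon$ and $\Lambda$ as constants and is uniform over the pair and over $\Pi$.

We have $a\to\infty$, $\ell=o(a^2)$ and $c_0^2d=a^2e^\ell/(1+\varepsilon)^2$. In case (a), $\Lambda c_0^2/\eta=O(a^4/\Delta^2)\to0$. In case (b), $c_0^2/\eta\le1$, $\eta\ge\ell^{-2}$ and $\eta\ell\to0$. Thus, in both cases,
$$\eta\to0,\qquad D\to\infty,\qquad D\le d\text{ eventually},\qquad\log D=o(a^2).\tag{3}$$

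The law $\nu=A_\#P_Y$ satisfies $\mathrm{LSI}(\lambda)$ with $\lambda=\Lambda c_0^2d/D\le\eta$. Let $\mathcal C$ be the set of laws of $W+B+G$ on $\mathbb R^D$, where $W\sim\nu$, $\|B\|\le a$, and $G\sim\gamma_{1+\varepsilon}$ is independent of $(W,B)$. Every member can be coupled to $\nu*\gamma_{1+\varepsilon}$ within distance $a$, so step 5 of the algorithm is well defined.

**Lemma 5** (A small cover). *There is a finite $\mathcal C_0\subset\mathcal C$ such that every member of $\mathcal C$ is within total variation $6\varepsilon$ of $\mathcal C_0$, and*
$$\log|\mathcal C_0|\le e^{(1+o(1))a^2/2}=n^{(1-\varepsilon)^2+o(1)}.$$

*Proof.* A Euclidean ball of radius $L$ in dimension $j$ contains a $w$-net with at most $(1+2L/w)^j$ points. Fix $q\in\mathcal C$. Apply Lemma 3, keeping an independent $\gamma_\varepsilon$ part of the noise in reserve.

*Case (a).* Here $\lambda a^2\le\varepsilon^2$. By Pinsker's and Jensen's inequalities, $q$ is within total variation $\varepsilon$ of $\mu*\nu*\gamma_{1+\varepsilon}$. Apply Lemma 4 with $H=0$ and $h_b=\phi_{1+\varepsilon}(\cdot-b)$, and then convolve with $\nu$. This replaces $\mu$ by an average of $N$ point masses at total variation cost $\varepsilon$. Rounding the points to an $\varepsilon$-net of the ball costs at most another $\varepsilon$.

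The resulting laws lie in $\mathcal C$, and the logarithm of their number is at most $ND\log(1+2a/\varepsilon)$. Since $\log N=a^2/2+O(a)$, Equation 3 gives the claim.

*Case (b).* Here $\nu=\gamma_\lambda$. For $\mu$-almost every $b$, let $f_b=d\pi_b/d\gamma_{1+\lambda}$. Set
$$H=(2\eta a^2+1)/\varepsilon,\qquad\tilde f_b=f_b\mathbf 1\{f_b\le e^H\},\qquad v=1+\lambda+\varepsilon.$$
Since $x\log x\ge-1$, we have $\int(\log f_b)_+\,d\pi_b\le D_{\rm KL}(\pi_b\|\gamma_{1+\lambda})+1$. By Markov's inequality, the truncation removes $\mu$-average mass at most $\varepsilon$.

Convolving $\tilde f_b\phi_{1+\lambda}$ with $\gamma_\varepsilon$ gives the density $F_b\phi_v$, where
$$F_b(z)=\mathbb E[\tilde f_b(G')\mid G'+G''=z]$$
for independent $G'\sim\gamma_{1+\lambda}$ and $G''\sim\gamma_\varepsilon$. In particular, $0\le F_b\le e^H$. Apply Lemma 4 to $h_b=(F_b\phi_v)(\cdot-b)$. Together with the truncation, it puts $q$ within $L^1$ distance $3\varepsilon$ of an average of $N$ such functions. Since $H=o(a^2)$, we have $\log N=(1+o(1))a^2/2$.

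It remains to discretize each component. The conditional expectation above sends a normalized Hermite polynomial of degree $j$ for $\gamma_{1+\lambda}$ to $\theta^j$ times its counterpart for $\gamma_v$. Here $\theta^2=(1+\lambda)/v\le e^{-\varepsilon/3}$ for large $d$. Also, $\|\tilde f_b\|^2_{L^2(\gamma_{1+\lambda})}\le e^H$. Set
$$p=\lceil(3H+6\log(1/\varepsilon))/\varepsilon\rceil .$$
In $L^2(\gamma_v)$, the function $F_b$ is then within $\theta^pe^{H/2}\le\varepsilon$ of a polynomial of degree at most $p$ and norm at most $e^{H/2}$. Round this polynomial to an $\varepsilon$-net of that ball of polynomials. The two replacements change $h_b$ by at most $2\varepsilon$ in $L^1$.

Round the translation $b$ to an $\varepsilon^{3/2}$-net as well. The function $F_b\phi_v$ is a subprobability measure convolved with $\gamma_\varepsilon$. Translating it by $w$ therefore changes it by at most $\|w\|/\sqrt\varepsilon$ in $L^1$, so this rounding costs at most $\varepsilon$.

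Hence $\mathcal C$ is covered by $M$ balls of $L^1$ radius $6\varepsilon$, where
$$\log M\le N\Big[D\log(1+2a\varepsilon^{-3/2})+\binom{D+p}{p}\log(1+2e^{H/2}/\varepsilon)\Big].$$
We have $\eta a^2\le p=O(\eta a^2+1)$ and $D\le2a^2e^\ell/\eta$. Thus $D/p\le2e^\ell\ell^4$, and
$$\log\binom{D+p}{p}\le p\log\big(e(1+D/p)\big)=O\big((\eta a^2+1)\ell\big)=o(a^2).$$
The bracket is therefore $e^{o(a^2)}$. Choose one member of $\mathcal C$ from each ball that meets it. These members form a net of $L^1$ radius $12\varepsilon$, which is total variation radius $6\varepsilon$. □

The family is explicit in case (a) and independent of $\Pi$ in case (b). Its dependence on the seed is thus measurable.

### A.4 Proof of Theorem 2

We use the minimum-distance estimator of Yatracos (1985). Given $M$ candidate densities $q_j$ and $n$ independent samples from a density $q$, it returns a candidate with
$$\mathbb E\,d_{\rm TV}(\hat q,q)\le3\min_jd_{\rm TV}(q_j,q)+\sqrt{2\log(2M^2)/n}.\tag{4}$$
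This is Theorem 6.3 of Devroye & Lugosi (2001), combined with Hoeffding's maximal inequality.

**Alignment.** For fixed $x\ne0$, the ratio $\|\Pi x\|^2/\|x\|^2$ has the $\mathrm{Beta}(D/2,(d-D)/2)$ law, or equals one if $D=d$. Consequently,
$$\frac{\|Ax\|^2}{c_0^2\|x\|^2}\quad\text{has mean }1\text{ and variance at most }2/D.\tag{5}$$

Let $q_X=(A_\#P_X)*\gamma_{1+\varepsilon}$, and take a coupling with $\|X-Y\|\le\Delta$. Put $W=AY$. Put $B=A(X-Y)$ when this vector has norm at most $a$, and $B=0$ otherwise. This defines a member of $\mathcal C$ within total variation
$$\beta_A=\mathbb P(\|A(X-Y)\|>a\mid A)$$
of $q_X$. Since $a=(1+\varepsilon)c_0\Delta$, Equation 5 gives $\mathbb E\beta_A\le2/(D\varepsilon^2)\to0$.

Given $A$, the points in step 4 are independent samples from $q_X$. Lemma 5 gives $\log|\mathcal C_0|=o(n)$, so Equation 4 yields
$$\mathbb E\,d_{\rm TV}(\hat q,q_X)\le18\varepsilon+o(1).$$
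Random repetition cannot increase this distance. By Lemma 1, it brings $\hat q$ and $\nu*\gamma_{1+\varepsilon}$ within $1/m=\varepsilon$. Therefore $\mathrm{Mis}\le19\varepsilon+o(1)$.

**Fidelity.** Let $V$ be a fresh input from either distribution. We have $\mathrm{Var}\|Y\|\le\Lambda$, $\mathbb E\|Y\|^2=d$ and $\Delta=o(\sqrt d)$. Hence $\|V\|=(1+o_{\mathbb P}(1))\sqrt d$. By Equation 5, $\|AV\|=(1+o_{\mathbb P}(1))c_0\sqrt d$.

The output is $Z=AV+G+\xi$, where $G$ is independent of $AV$. The displacement satisfies $\|\xi\|\le ma=o(c_0\sqrt d)$, because $\ell\to\infty$. Using $c_0^2d\to\infty$ and $c_0^2d\le\eta D=o(D)$, we obtain
$$\langle AV,Z\rangle=(1+o_{\mathbb P}(1))c_0^2d,\qquad\|Z\|=(1+o_{\mathbb P}(1))\sqrt{(1+\varepsilon)D}.$$
Finally, $\|A^\top Z\|=c_0\sqrt{d/D}\,\|Z\|$, so
$$\cos(V,A^\top Z)=(1+o_{\mathbb P}(1))\frac{c_0}{\sqrt{1+\varepsilon}}=(1+o_{\mathbb P}(1))\frac{1-\varepsilon}{(1+\varepsilon)^{3/2}}\,c_*.$$
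Choose $m$ so that $19\varepsilon<\delta$ and $(1-\varepsilon)(1+\varepsilon)^{-3/2}>1-\zeta$. □

### A.5 Discussion

In the regimes of Theorem 2, learning the channel replaces the $O(1/\Delta)$ correlation of Gaussian noise by $(1+o(1))\sqrt{2\log n}/\Delta$. Nearly lossless, approximately aligned channels exist for every pair in the class, so the obstacle is the number of clean samples needed to find one. These are worst-case statements, and they are compatible with large gains on structured data.

The matching construction is asymptotic, uses exact knowledge of $P_Y$, and searches a very large family. It achieves approximate alignment, whereas EMAC's recovery theorem assumes exact alignment. We do not analyze the subsequent EM iterations. Theorem 1 holds for every $n$, but we have not shown it to be sharp outside the stated ranges, in particular when $\log n$ is comparable to $\Delta^2$.
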